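\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\Sv}{S_{\rm vec}}
\newcommand{\Sm}{S_{\rm mat}}

\begin{document}

\title{Carath\'eodory and Barvinok--Pataki theorems for nonlinear equations: sharp sparsity, sharp rank and a Newton-type method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A consistent system of $m$ linear equations has a solution with at most $m$ non-zero entries or, if the unknown is a matrix, a solution of rank at most $\sqrt{2m}$. We find the counterparts of these facts for nonlinear under-determined equations with a Lipschitz, uniformly surjective derivative. Nonlinearity enters through a single number $W$, essentially the known bound on the number of damped Newton steps. Newton method with $\ell_1$-norm can spend order $mW$ non-zero entries. We prove that an exact solution with $O(m+W\sqrt m)$ non-zero entries always exists, and we give a randomized algorithm of polynomial complexity for finding one. This order is optimal whenever $W$ is polynomially bounded in $m$. The worst case is $(1+o(1))W\sqrt m$ for $\sqrt m\ll W\ll m$, and it equals $m$ if and only if $W\le1$. For matrix unknowns the worst-case rank has exact order $\sqrt m+m^{1/3}W^{2/3}+W$ for all $m$ and $W$. The results also bound the number of impulses needed for nearly minimal fuel in nonlinear control.
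\end{abstract}

\section{Introduction}

Let $P:\R^n\to\R^m$ be a smooth mapping with $n$ much larger than $m$. The equation
\begin{equation}\label{eq:main}
P(x)=0
\end{equation}
typically has a continuum of solutions, and one often needs a solution with few non-zero entries. For affine $P$ the answer is given by Carath\'eodory's theorem: some solution of least $\ell_1$-norm has at most $m$ non-zero entries. In control this becomes Neustadt's theorem \cite{Neustadt} that $m$ impulses suffice for a minimal-fuel transfer of a linear system. If $x$ is a matrix, the argument of Barvinok \cite{Barvinok} and Pataki \cite{Pataki} gives a solution of least nuclear norm whose rank is at most $\sqrt{2m}$.

For nonlinear $P$, Polyak and Tremba \cite{PT1} proposed to obtain sparse solutions by Newton method
\begin{equation}\label{eq:newton}
x^{k+1}=x^k-\alpha_kz^k,\qquad z^k\in\Arg\min\{\|z\|:\ P'(x^k)z=P(x^k)\}
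\end{equation}
with $\ell_1$-norm and $x^0=0$. Suppose that $P'$ has Lipschitz constant $L$ and surjectivity constant $\mu$ on a large enough ball, and put
\[
W=\frac{2L\|P(0)\|}{\mu^2}.
\]
With the step-size $\alpha_k=\min\{1,\mu^2/(L\|P(x^k)\|)\}$ the method makes fewer than $W$ damped steps and then converges quadratically. Each direction $z^k$ can be taken with at most $m$ non-zero entries. Hence accuracy $\eps$ is reached with about
\begin{equation}\label{eq:old}
m\,\big(W+\log\log(1/\eps)\big)
\end{equation}
non-zero entries \cite[Proposition~1]{PT2}.

This estimate charges $m$ new variables to every linearization, and it gives nothing for exact solutions. Our first goal is to find how many variables a nonlinear equation really requires under the same assumptions. Our second goal is to reach this number by an algorithm. The contributions are as follows.

\begin{enumerate}
\item \emph{Sparsity.} There is always an exact solution with at most
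\[
m+\sqrt{2W}\,m^{3/4}+W(\sqrt m+1)
\]
non-zero entries (Theorem~\ref{thm:main}). Thus a damped Newton step is worth $\sqrt m$ variables rather than $m$. In particular, $(1+o(1))m$ variables suffice as long as $W=o(\sqrt m)$, which is far outside the Newton--Kantorovich region.

\item \emph{Rank.} A matrix equation always has an exact solution of rank at most
\[
2\sqrt m+4(mW^2)^{1/3}+4W.
\]

\item \emph{Sharpness.} The rank bound is optimal up to an absolute constant for all $m$ and $W$. The sparsity bound has the optimal order for $W$ polynomial in $m$, and the optimal leading constant for $\sqrt m\ll W\ll m$. Exactly $m$ variables suffice in the worst case if and only if $W\le1$ (Corollary~\ref{cor:sharp}).

\item \emph{Algorithm.} A solution with $O(m+W\sqrt m)$ non-zero entries is found by combining Newton steps with random steps in the kernel of $P'$. The expected complexity is polynomial and the final convergence is quadratic (Theorem~\ref{thm:alg}).
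\end{enumerate}

The sparsity and rank bounds do not depend on $n$, on the norm in $\R^m$ or on the size of $\|P'\|$. With the definition of $W$ given in Section~\ref{sec:setting}, they hold on the whole solvability domain of \cite{PT1}.

Let us relate this to earlier work. The closest result we know is \eqref{eq:old}. Other Newton-type methods with sparse updates appear in \cite{Kuegler,GO}. Nonlinear compressed sensing, e.g. \cite{Ohlsson}, has a different aim: it recovers a sparse solution that is assumed to exist. For $m=1$ the order $W$ corresponds to the known trade-off between sparsity and accuracy in smooth minimization \cite{Clarkson,SSZ}; the new point here is the dependence on $m$. One should not expect to improve \eqref{eq:old} just by making fewer steps, since in Euclidean norms order $W$ linearizations are necessary for Gauss--Newton-type methods \cite{YG}.

Several ingredients of the proofs have known sources. Second-order conditions for concave penalties were used to bound supports in linear regression \cite{CXY}. Random walks in the kernel of linear constraints come from balanced sampling \cite{DT} and discrepancy theory \cite{Bansal,LM}. The factor $\sqrt m$ comes from the computation that bounds projection constants \cite{KLL}. Our examples use DeVore's matrices \cite{DeVore} and the net argument of low-rank recovery \cite{CP}. The new idea is to pay for the \emph{mean} drift of a walk along a nonlinear constraint with Newton corrections. This drift is much smaller than the worst-case linearization error.

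Section~\ref{sec:setting} fixes the assumptions. Section~\ref{sec:exist} contains the auxiliary lemmas and the existence theorems, and Section~\ref{sec:alg} contains the algorithm. Section~\ref{sec:special} treats quadratic equations, which provide the lower bounds, and minimal-fuel problems. Open questions are collected in Section~\ref{sec:concl}.

\section{Sparse and low-rank solutions of under-determined systems}\label{sec:setting}

We treat two cases in parallel.
\begin{enumerate}
\item In the \emph{vector case} $x\in\R^n$ and $\sigma_i(x)=|x_i|$.
\item In the \emph{matrix case} $x\in\R^{n_1\times n_2}$ and $\sigma_i(x)$ are the singular values.
\end{enumerate}
In both cases $\|x\|=\sum_i\sigma_i(x)$, and $\|x\|_0$ is the number of non-zero $\sigma_i(x)$. So $\|x\|$ is the $\ell_1$-norm or the nuclear norm, and $\|x\|_0$ is the number of non-zero entries or the rank. The norm in $\R^m$ is arbitrary. Operator norms are the induced ones, and $\|\cdot\|_*$ always denotes a dual norm.

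Our assumptions are those of the solvability theorem \cite[Theorem~3.2]{PT1}. The constants $L,\mu,\rho,u$ are positive.

$\mathbf A.$ $P$ is differentiable on $B=\{x:\|x\|\le\rho\}$, and
\[
\|P'(x^a)-P'(x^b)\|\le L\|x^a-x^b\|,\qquad x^a,x^b\in B.
\]

$\mathbf B.$ $\|P'(x)^Th\|_*\ge\mu\|h\|_*$ for all $x\in B$ and $h\in\R^m$.

$\mathbf C.$ $\|P(0)\|\le u<\mu\rho$.

\medskip
We put
\begin{equation}\label{eq:W}
R=\min\Big\{\rho,\frac{2u}{\mu}\Big\},\qquad
W=\frac{LR^2}{2(\mu R-u)}=\min_{u/\mu<t\le\rho}\frac{Lt^2}{2(\mu t-u)} .
\end{equation}
If $\rho\ge2u/\mu$, then $W=2Lu/\mu^2$, as in the Introduction.

Fix $m$, the norm in $\R^m$ and the four constants. Let $\Sv$ be the least integer $S$ such that every vector equation satisfying $\mathbf A,\mathbf B,\mathbf C$, in any number of variables, has a solution $x\in B$ with $\|x\|_0\le S$. Define $\Sm$ in the same way for matrices of any size.

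Replacing $P(x)$ with $\frac{L}{\mu^2}P(\frac\mu Lx)$ changes neither $W$ nor the supports and ranks of solutions. Therefore \emph{in all proofs we take $L=\mu=1$}. Then $\mathbf A$ gives
\begin{equation}\label{eq:taylor}
\|P(x+h)-P(x)-P'(x)h\|\le\tfrac12\|h\|^2,\qquad x,\,x+h\in B.
\end{equation}
By Banach's lemma \cite[Lemma~3.1]{PT1}, condition $\mathbf B$ implies that
\begin{equation}\label{eq:cover}
\text{for all } x\in B,\ y\in\R^m\text{ there is } z \text{ with } P'(x)z=y,\ \|z\|\le\|y\|.
\end{equation}
Conversely, \eqref{eq:cover} implies $\mathbf B$, because $(h,y)=(P'(x)^Th,z)$. We also write
\[
\eta=1-\frac uR\in\Big(0,\frac12\Big],\qquad\text{so that}\qquad W=\frac{R}{2\eta}.
\]

\section{Preliminaries and existence theorems}\label{sec:exist}

In the linear case one moves in the kernel until a variable vanishes. In the nonlinear case such a move creates a residual. We first estimate this residual for a random move.

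\subsection{Random walk in the kernel}

Let $V$ be a subspace of the space of variables with $d=\dim V-m>0$, equipped with an auxiliary Euclidean norm $|\cdot|$. For a bilinear form $H$ on $V$ and a subspace $E\subset V$, put $\tr_EH=\sum_iH(b_i,b_i)$, where $\{b_i\}$ is an orthonormal basis of $E$. Let
\[
\Lambda(V)=\max_{E,H}\frac{|\tr_EH|}{d},
\]
where $E$ runs over $d$-dimensional subspaces of $V$, and $H$ runs over symmetric forms with
\begin{equation}\label{eq:H}
|H(a,b)|\le\|a\|\,\|b\|,\qquad a,b\in V.
\end{equation}

\begin{lemma}\label{lem:trace}
\begin{enumerate}
\item If $V=\R^q$, $q>m$, with $\ell_1$-norm and $|h|^2=\sum h_i^2$, then
\[
\Lambda(V)\le1+\sqrt{\frac{m(q-1)}{q-m}}.
\]
\item If in the same space $|h|^2=\sum h_i^2/w_i$ with $w_i>0$, then
\[
\Lambda(V)\le\frac{\sum_iw_i}{\sqrt{q-m}}.
\]
\item If $V$ consists of symmetric $q\times q$ matrices with the nuclear norm, $|\cdot|$ is the Frobenius norm and $q\ge2\sqrt m$, then
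\[
\Lambda(V)\le4+\sqrt{8m/q}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\Pi$ be the orthogonal projector onto $E$. The entries of $H$ are at most $1$ in absolute value, so $|\tr_EH|\le\sum_{i,j}|\Pi_{ij}|$. The diagonal contributes $d$. Further,
\[
\sum_{i\ne j}\Pi_{ij}^2=d-\sum_i\Pi_{ii}^2\le d-\frac{d^2}q=\frac{dm}q .
\]
By the Cauchy--Schwarz inequality the off-diagonal entries contribute at most $\sqrt{(q-1)dm}$. It remains to divide by $d=q-m$.

2. Let $|H|$ be the Hilbert--Schmidt norm of $H$. For every subspace $E'$ we have
\begin{equation}\label{eq:HS}
|\tr_{E'}H|\le\sqrt{\dim E'}\;|H|.
\end{equation}
In the orthonormal basis $\sqrt{w_i}\,e_i$ the entries of $H$ are bounded by $\sqrt{w_iw_j}$. Hence $|H|\le\sum w_i$, and \eqref{eq:HS} gives the claim.

3. Let $D=\dim V=q(q+1)/2>2m$, so that $d\ge D/2$. Let $Z=vv^T$ with $v$ uniform on the unit sphere of $\R^q$. The fourth moments of $v$ are
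\[
\E\, v_iv_jv_kv_l=\frac{\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{q(q+2)}.
\]
Therefore every symmetric bilinear form $Q$ on $V$ satisfies
\begin{equation}\label{eq:moment}
q(q+2)\,\E\,Q(Z,Z)=2\tr_VQ+Q(I,I).
\end{equation}
First take $Q=H$. Since $|H(Z,Z)|\le1$ and $|H(I,I)|\le q^2$, we get $|\tr_VH|\le q(q+1)=2D$.

Next write $H(a,b)=(\widehat Ha,b)$ and take $Q(a,b)=(\widehat Ha,\widehat Hb)$. By \eqref{eq:H} the symmetric matrix $\widehat HZ$ has spectral norm at most $1$, so $Q(Z,Z)\le q$. As $Q(I,I)\ge0$, identity \eqref{eq:moment} gives
\[
|H|^2=\tr_VQ\le\frac{q^2(q+2)}2\le\frac{2D^2}q .
\]
The orthogonal complement of $E$ in $V$ has dimension $m$. Applying \eqref{eq:HS} to it, we obtain $|\tr_EH|\le2D+D\sqrt{2m/q}$. Finally we divide by $d\ge D/2$.
\end{proof}

Suppose that the set $\{x+h:h\in V,\ |h|\le\delta\}$ lies in the interior of $B$. The \emph{kernel walk} from $x$ in $V$ with parameters $\delta,N$ is the sequence
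\[
\xi^0=x,\qquad\xi^{i+1}=\xi^i+h^i,\qquad i=0,\dots,N-1.
\]
Here, given the past, $h^i$ is uniform on the sphere $|h|=\delta/N$ in a $d$-dimensional subspace $E_i\subset V\cap\ker P'(\xi^i)$. Such a subspace exists, and we select it by a fixed measurable rule, e.g. Gaussian elimination. Note that $|\xi^i-x|\le\delta$ for all $i$.

\begin{lemma}\label{lem:walk}
Let $\mathbf A$ hold with $L=1$, and let $\|h\|\le c|h|$ on $V$. Suppose that a continuous function $\Phi$ satisfies
\begin{equation}\label{eq:concave}
\Phi(x+h)\le\Phi(x)+(g,h)-\frac\gamma2|h|^2,\qquad h\in V,\ |h|\le\delta,
\end{equation}
with some $g$ and $\gamma$. Then for $F=\|P\|+\Phi$
\[
\E\,F(\xi^N)\le F(x)-\frac{\delta^2}{2N}\Big(\gamma-\Lambda(V)-c^2\sqrt{m/N}\Big).
\]
\end{lemma}

\begin{proof}
Put $r=\delta/N$ and $\Lambda=\Lambda(V)$. The walk is a martingale with $\E|\xi^N-x|^2=Nr^2$, hence
\begin{equation}\label{eq:gain}
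\E\,\Phi(\xi^N)\le\Phi(x)-\gamma Nr^2/2 .
\end{equation}

Let $\Delta_i=P(\xi^{i+1})-P(\xi^i)$, and let $\overline\Delta_i$ be its conditional mean given the past. We claim that $\|\overline\Delta_i\|\le\Lambda r^2/2$. Fix $\xi^i$ and $y\in\R^m$ with $\|y\|_*=1$, and put $f=(y,P)$. If $f$ is twice continuously differentiable, its Hessian satisfies \eqref{eq:H}. Then the Laplacian of
\[
h\mapsto f(\xi^i+h)-\Lambda|h|^2/2,\qquad h\in E_i,\ |h|\le r,
\]
is non-positive by the definition of $\Lambda$. By the mean value inequality for superharmonic functions, the mean of $f(\xi^i+h^i)$ is at most $f(\xi^i)+\Lambda r^2/2$. In general we apply this to mollifications of $f$. They keep the Lipschitz constant of $f'$ and converge to $f$ uniformly on compact subsets of the interior of $B$. Thus $(y,\overline\Delta_i)\le\Lambda r^2/2$ for every such $y$, which is the claim.

Since $P'(\xi^i)h^i=0$, inequality \eqref{eq:taylor} gives $\|\Delta_i\|\le c^2r^2/2$. By John's theorem there is a Euclidean norm $|\cdot|_e$ in $\R^m$ with $\|y\|\le|y|_e\le\sqrt m\,\|y\|$. Martingale differences are orthogonal in this norm, so
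\[
\E\Big\|\sum_i(\Delta_i-\overline\Delta_i)\Big\|\le\Big(\sum_i\E|\Delta_i|_e^2\Big)^{1/2}\le\sqrt{Nm}\,\frac{c^2r^2}2 .
\]
Consequently $\E\|P(\xi^N)-P(x)\|\le\frac{Nr^2}2\big(\Lambda+c^2\sqrt{m/N}\big)$. Together with \eqref{eq:gain} and $Nr^2=\delta^2/N$ this proves the lemma.
\end{proof}

For $q=2m$ coordinates we have $c^2=2m$, whereas $\Lambda(V)\le1+\sqrt{2m}$. Taking $N$ large replaces the first constant with the second one. This is how $m$ becomes $\sqrt m$.

\subsection{Penalty function}

Let $\psi:[0,\infty)\to[0,\infty)$ have Lipschitz constant $1$ and $\psi(0)=0$. Take $0<\beta<\eta$ and any $\theta\in(1-\eta,\,1-\beta)$, and put
\begin{equation}\label{eq:F}
\Phi(x)=\theta\|x\|+\beta\sum_i\psi(\sigma_i(x)),\qquad F(x)=\|P(x)\|+\Phi(x).
\end{equation}
The function $\Phi$ has Lipschitz constant $\theta+\beta<1$. In the matrix case this follows from Mirsky's inequality $\sum_i|\sigma_i(a)-\sigma_i(b)|\le\|a-b\|$ for ordered singular values \cite{Mirsky}.

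Let $z$ be the Newton direction \eqref{eq:newton} at $x\in B$, let $0<\alpha\le1$, and put $s=\alpha\|P(x)\|$. Then $\|\alpha z\|\le s$ by \eqref{eq:cover}. If $x-\alpha z\in B$, inequality \eqref{eq:taylor} gives
\begin{equation}\label{eq:descent}
F(x-\alpha z)\le F(x)-s\Big(1-\theta-\beta-\frac s2\Big).
\end{equation}

\begin{lemma}\label{lem:min}
Let $\mathbf A,\mathbf B,\mathbf C$ hold with $L=\mu=1$, and let $x^*$ minimize $F$ on the ball $\|x\|\le R$. Then $\|x^*\|<R$ and $P(x^*)=0$. Moreover, there is no subspace $V$ with $\dim V>m$ on which \eqref{eq:concave} holds at $x^*$ with some $\delta>0$ and $\gamma>\Lambda(V)$.
\end{lemma}

\begin{proof}
We have $\theta\|x^*\|\le F(x^*)\le F(0)\le u$ and $\theta>u/R$. Hence $\|x^*\|<R$, and $x^*$ is an unconstrained local minimum. If $P(x^*)\ne0$, this contradicts \eqref{eq:descent} with small $\alpha$. If a subspace $V$ as in the statement existed, Lemma~\ref{lem:walk} with small $\delta$ and large $N$ would give a contradiction as well.
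\end{proof}

\subsection{Existence theorems}

\begin{theorem}\label{thm:main}
Under conditions $\mathbf A,\mathbf B,\mathbf C$ equation \eqref{eq:main} has a solution $x^*$ with $\|x^*\|\le R$ and
\begin{subequations}
\begin{align}
\|x^*\|_0&\le m+\sqrt{2W}\,m^{3/4}+W(\sqrt m+1)&&\text{in the vector case},\label{eq:vec}\\
\|x^*\|_0&\le2\sqrt m+4(mW^2)^{1/3}+4W&&\text{in the matrix case}.\label{eq:mat}
\end{align}
\end{subequations}
\end{theorem}

The right-hand side of \eqref{eq:vec} never exceeds $2m+\frac52W\sqrt m$.

\begin{proof}
In the vector case fix an integer $q>m$, and let $\Lambda_q$ be the bound in part~1 of Lemma~\ref{lem:trace}. In the matrix case fix an integer $q\ge2\sqrt m$, and let $\Lambda_q$ be the bound in part~3. Choose $\beta<\eta$ and $\tau>0$ with $2\beta/\tau>\Lambda_q$. We apply Lemma~\ref{lem:min} with
\begin{equation}\label{eq:psi}
\psi(t)=\max\{0,\ t-t^2/\tau\}.
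\end{equation}
Suppose that $q$ of the numbers $\sigma_i(x^*)$ lie in $(0,\tau)$.

In the vector case let $V$ be spanned by the corresponding coordinates. For small $h\in V$ these coordinates keep their signs and stay below $\tau$ in absolute value. Hence \eqref{eq:concave} holds, with equality, for $\gamma=2\beta/\tau$.

In the matrix case let $U_1\Sigma U_2^T$ be the part of the singular value decomposition of $x^*$ corresponding to these $q$ values. Put $V=\{U_1ZU_2^T:Z=Z^T\}$. This space is isometric to the space of symmetric $q\times q$ matrices, in both the nuclear and the Frobenius norm. Adding a small $U_1ZU_2^T$ to $x^*$ replaces the chosen singular values with the eigenvalues of $\Sigma+Z$, which stay in $(0,\tau)$. The other singular values do not change. The chosen ones contribute
\[
(\theta+\beta)\tr(\Sigma+Z)-\frac\beta\tau|\Sigma+Z|^2
\]
to $\Phi$. So again \eqref{eq:concave} holds with $\gamma=2\beta/\tau$.

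Both cases contradict Lemma~\ref{lem:min}. Thus at most $q-1$ of the numbers $\sigma_i(x^*)$ lie in $(0,\tau)$. At most $R/\tau$ of them are $\ge\tau$. By the choice of $\beta$ and $\tau$ we can make $R/\tau$ arbitrarily close to $R\Lambda_q/(2\eta)=W\Lambda_q$. Since $\|x^*\|_0$ is an integer, some choice gives
\begin{equation}\label{eq:general}
\|x^*\|_0\le q-1+W\Lambda_q .
\end{equation}

It remains to choose $q$. In the vector case write $q=m+d$. Then $\Lambda_q\le1+\sqrt m\,(1+\frac m{2d})$, and \eqref{eq:general} is at most
\[
m+W(\sqrt m+1)+(d-1)+\frac{a^2}d,\qquad a^2=\frac{Wm^{3/2}}2 .
\]
For $d=\lceil a\rceil$ the last two terms add up to at most $2a$, which gives \eqref{eq:vec}.

In the matrix case put $a=(2mW^2)^{1/3}$ and $q=\lceil\max\{2\sqrt m,a\}\rceil$. Then $q-1\le2\sqrt m+a$ and $W\sqrt{8m/q}\le2a$. This gives \eqref{eq:mat}, because $3\cdot2^{1/3}<4$.
\end{proof}

For moderate $W$ the excess over the linear bound $m$ is almost independent of $m$.

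\begin{theorem}\label{thm:small}
Let $\mathbf A,\mathbf B,\mathbf C$ hold in the vector case. Then there is a solution with $\|x^*\|\le R$ and
\begin{equation}\label{eq:excess}
\|x^*\|_0\le m+32\,W^2\ln^2\!\big(2+m/W^2\big).
\end{equation}
If $W\le1$, there is a solution with $\|x^*\|\le R$ and $\|x^*\|_0\le m$.
\end{theorem}

\begin{proof}
Put $d=\lfloor16W^2\ln^2(2+m/W^2)\rfloor+1$ and
\[
q=m+d,\qquad a=\frac Rq,\qquad\tau=\frac Rd,\qquad\lambda=\ln\Big(1+\frac\tau a\Big)=\ln\Big(2+\frac md\Big).
\]
Since $d>W^2$, we have $\sqrt d>4W\lambda$, that is, $2R/\sqrt d<\eta/\lambda$. Choose $\beta<\eta$ with $2R/\sqrt d<\beta/\lambda$. We apply Lemma~\ref{lem:min} with $\psi$ defined by
\[
\psi(0)=0,\qquad\psi'(t)=\max\Big\{0,\ 1-\frac1\lambda\ln\Big(1+\frac ta\Big)\Big\}.
\]
On $(0,\tau)$ we have $\psi''(t)=-1/(\lambda(a+t))$.

Suppose that $0<|x_i^*|<\tau$ for $q$ indices. Let $V$ be the corresponding coordinate subspace, with the weights $w_i=a+|x_i^*|$. By Taylor's formula, \eqref{eq:concave} holds for any $\gamma<\beta/\lambda$ if $\delta$ is small. On the other hand $\sum w_i\le2R$, so part~2 of Lemma~\ref{lem:trace} gives $\Lambda(V)\le2R/\sqrt d<\beta/\lambda$. This contradicts Lemma~\ref{lem:min}. Since $\|x^*\|<R$, at most $d-1$ entries satisfy $|x_i^*|\ge\tau$. Altogether $\|x^*\|_0\le m+2(d-1)$, which proves \eqref{eq:excess}.

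Now let $W\le1$, that is, $u+R^2/2\le R$. By \eqref{eq:cover} the polytope $\{P'(0)z:\|z\|\le1\}$ contains the unit ball of $\R^m$. Triangulate its boundary without adding vertices. For each vertex choose a preimage of the form $\pm e_i$, and extend this choice linearly to the cone over each simplex. The result is a continuous mapping $T:\R^m\to\R^n$ with
\[
P'(0)T(b)=b,\qquad\|T(b)\|\le\|b\|,\qquad\|T(b)\|_0\le m.
\]
For $\|b\|\le R$ inequality \eqref{eq:taylor} gives $\|b-P(T(b))\|\le u+R^2/2\le R$. By Brouwer's theorem the mapping $b\mapsto b-P(T(b))$ has a fixed point $b^*$ in this ball. Then $x^*=T(b^*)$ is the required solution.
\end{proof}

\section{Main algorithm}\label{sec:alg}

The proof of Theorem~\ref{thm:main} uses a global minimum of the non-convex function $F$. However, it only needs a point with $F\le u$ that neither a Newton step nor a kernel walk can improve. This leads to an algorithm.

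We consider the vector case, normalized to $L=\mu=1$, with $\rho\ge2u\ge1$. Then $R=W=2u$ and $\eta=1/2$. Let $F$ be given by \eqref{eq:F} and \eqref{eq:psi}, and set
\[
\theta=\frac58,\qquad\beta=\frac14,\qquad\tau=\frac1{6+\sqrt{8m}},\qquad\delta=\frac1{(10mn)^2},\qquad N=4m^3 .
\]
For a matrix $A$ and a set $I$ of $m$ indices, $A_I$ is the submatrix with these columns. Vectors indexed by $I$ are extended by zeros to $\R^n$.

\begin{framed}
\noindent Algorithm 1 (Newton method with kernel walks). Start at $x=0$.
\begin{enumerate}
\item While $\|P(x)\|>\delta$, find $z\in\Arg\min\{\|z\|:P'(x)z=P(x)\}$ and set
\[
x\leftarrow x-\min\Big\{1,\frac1{8\|P(x)\|}\Big\}z .
\]
\item If $\delta\le|x_i|\le\tau-\delta$ for at least $2m$ indices, run the kernel walk from $x$ in $2m$ of these coordinates. Set $x\leftarrow\xi^N$ if $F(\xi^N)<F(x)$, and in either case return to Step~1. If there are fewer such indices, go to Step~3.
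\item Put $A=P'(x)$. Find a set $I$ of $m$ indices such that all entries of $A_I^{-1}A$ lie in $[-2,2]$. Let $\widetilde x$ keep the entries of $x$ with $|x_i|<\delta$ and be zero elsewhere. Set
\[
x^0=x-\widetilde x+A_I^{-1}A\widetilde x .
\]
\item Run pure Newton method in the variables from $I$:
\[
x^{k+1}=x^k-\big(P'(x^k)_I\big)^{-1}P(x^k),\qquad k\ge0 .
\]
\end{enumerate}
\end{framed}

Each direction in Step~1 is a solution of a linear program. The set in Step~3 is a $2$-approximate barycentric spanner. It exists for every matrix of rank $m$ and is found in a number of arithmetic operations polynomial in $m$ and $n$ \cite{AK}. We assume exact real arithmetic and that the norm in $\R^m$ can be evaluated.

\begin{theorem}\label{thm:alg}
Let $\mathbf A,\mathbf B,\mathbf C$ hold with $L=\mu=1$ and $\rho\ge2u\ge1$. Algorithm~1 reaches Step~3 after an expected number $O(Wm^{10}n^4)$ of evaluations of $P$ and $P'$. The sequence $x^k$ converges to a solution $x^*$ with $\|x^*\|\le R$, and
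\[
\|P(x^k)\|\le2^{-2^k},\qquad k\ge0 .
\]
All $x^k$ and $x^*$ are supported on one set of at most $3m+9W\sqrt m$ indices.
\end{theorem}

\begin{proof}
As long as $F(x)\le u$ we have $\|x\|\le u/\theta=\frac45R$. Since $R\ge1$, all points at distance less than $1/5$ from $x$ lie in the interior of the ball of radius $R$. A move in Step~1 has length at most $1/8$, and a walk in Step~2 stays within distance $\sqrt{2m}\,\delta<1/5$. So both are well defined.

In Step~1 we have $s=\min\{\|P(x)\|,1/8\}\ge\delta$. By \eqref{eq:descent}, $F$ decreases by at least $s(\frac18-\frac s2)\ge\delta/16$.

In Step~2 inequality \eqref{eq:concave} holds with $\gamma=2\beta/\tau=3+\sqrt{2m}$. Also $\Lambda(V)\le1+\sqrt{2m}$ and $c^2\sqrt{m/N}=1$. By Lemma~\ref{lem:walk} the conditional mean decrease of $F$ is at least $\delta^2/(2N)$. Rejecting unsuccessful walks only increases it.

Thus $F$ never increases, and each move or walk decreases it by at least $\delta^2/(2N)$ in conditional mean. Since $0\le F\le u$, the expected number of moves and walks is at most $2Nu/\delta^2=NW/\delta^2$. Each of them needs $O(N)$ evaluations, which gives the complexity bound.

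Let $x$ be the point entering Step~3. The choice of $I$ gives $\|A_I^{-1}Az\|\le2m\|z\|$ for all $z$. With \eqref{eq:cover} this yields $\|A_I^{-1}y\|\le2m\|y\|$ for all $y$. Put $p_k=\|P(x^k)\|$. Since $A(x^0-x)=0$,
\[
\|x^0-x\|\le3mn\delta\le\frac{0.03}m,\qquad p_0\le\delta+\tfrac12(3mn\delta)^2\le2\delta .
\]
If $\|x'-x\|<1/(5m)$ and $h$ is supported on $I$, then
\[
\|P'(x')h\|\ge\Big(\frac1{2m}-\frac1{5m}\Big)\|h\|\ge\frac{\|h\|}{4m}.
\]
So, while the iterates stay in this neighbourhood of $x$,
\[
\|x^{k+1}-x^k\|\le4mp_k,\qquad p_{k+1}\le8m^2p_k^2 .
\]
As $8m^2p_0\le0.16$, we get $8m^2p_k\le0.16^{2^k}$ and $p_{k+1}\le p_k/2$. The total length of the steps is at most $8mp_0\le0.16/m$. By induction all iterates stay within distance $0.19/m$ of $x$. They converge to a solution of norm at most $R$, at the stated rate.

Their supports lie in $I\cup\{i:|x_i|\ge\delta\}$. Fewer than $2m$ indices have $\delta\le|x_i|\le\tau-\delta$. Since $\delta\le\tau/5$, at most $\frac45R/(\tau-\delta)\le W/\tau\le9W\sqrt m$ indices have $|x_i|>\tau-\delta$.
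\end{proof}

The exponents in the complexity bound are large, and we have not tried to optimize them. The theorem shows that the improved sparsity is attainable at polynomial cost. It is not a claim about practical speed.

\section{Special cases}\label{sec:special}

\subsection{Quadratic equations and lower bounds}

One quadratic equation together with $m-1$ linear ones is enough to show that the bounds are sharp. In this subsection $\rho$ is finite but otherwise arbitrary, and so is the choice of the norm in $\R^m$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item $\Sv\ge m-1+\lceil W\rceil$.
\item If $W\ge1$, $p\le\sqrt m$ is a prime and $r\ge2$ is an integer, then
\begin{equation}\label{eq:lower}
\Sv\ge m-p^2+\frac{pW}{r-1+2W/p^r}.
\end{equation}
\item $\Sm\ge c_0\big(\sqrt m+(mW^2)^{1/3}+W\big)$ with an absolute constant $c_0>0$.
\end{enumerate}
\end{theorem}

All three parts follow from one construction. For $x\in\R^n$ put $t(x)=\sum_ix_i$ and $e=\mathbf 1/n$. For $x\in\R^{n\times n}$ put $t(x)=\tr x$ and $e=I/n$. Let $|\cdot|$ be the standard Euclidean (Frobenius) norm, and let $x^\circ=x-t(x)e$. In both cases
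\[
\|e\|=t(e)=1,\qquad|x^\circ|^2=|x|^2-\frac{t(x)^2}n,\qquad t(x)^2\le\|x\|^2\le\|x\|_0\,|x|^2 .
\]

\begin{proposition}\label{prop:lower}
Let $G$ be a linear mapping of rank $k\le m-1$ from $\R^n$ or $\R^{n\times n}$ to a Euclidean space. Suppose that $Ge=0$ and that for some $\kappa>0$
\begin{equation}\label{eq:kappa}
\big|(a^\circ,b^\circ)-(Ga,Gb)\big|\le\kappa\|a\|\,\|b\|\qquad\text{for all }a,b.
\end{equation}
Then, respectively,
\[
\Sv\ge m-1-k+\Big(\frac1n+\frac\kappa W\Big)^{-1}\qquad\text{or}\qquad\Sm\ge\Big(\frac1n+\frac\kappa W\Big)^{-1}.
\]
\end{proposition}

\begin{proof}
We add variables $v\in\R^{m-1-k}$. In the vector case the unknown is $(x,v)$. In the matrix case the unknown is a square matrix of order $n+m-1-k$, with upper left block $x$ and remaining diagonal entries $v$. Its other entries do not enter the equation, and its norm and rank are at least those of $x$. In this case $(x,v)$ also denotes the matrix whose other entries are zero.

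Take $\nu>1$ and $0<u'<u$, and put
\[
f(x)=u'-\nu\,t(x)+\frac{|x^\circ|^2-|Gx|^2}{2\kappa}.
\]
By \eqref{eq:kappa}, $f'$ has Lipschitz constant $1$. Since $e^\circ=0$ and $Ge=0$, we have $f'(x)e=-\nu$ for all $x$.

Choose $y_0,h_0\in\R^m$ with $\|y_0\|=\|h_0\|_*=(h_0,y_0)=1$. Let $J$ be a linear isomorphism from $(\operatorname{range}G)\times\R^{m-1-k}$ onto the hyperplane $Y_0=\{y:(h_0,y)=0\}$. For large $K$ define
\begin{equation}\label{eq:example}
P(x,v)=f(x)\,y_0+K\,J\big(Gx,\ v-K^{-2}\mathbf 1\big).
\end{equation}
Condition $\mathbf A$ holds. Condition $\mathbf C$ holds for large $K$, because $\|P(0)\|\le u'+O(1/K)$.

To verify \eqref{eq:cover}, let $\|y\|=1$. Write $y=sy_0+y'$ with $s=(h_0,y)$, so that $|s|\le1$, $y'\in Y_0$ and $\|y'\|\le2$. There is a pair $(a,b)$ of norm $O(1/K)$ with $KJ(Ga,b)=y'$. Then
\[
z=\Big(a+\frac{f'(x)a-s}\nu\,e,\ b\Big)
\]
satisfies $P'(x,v)z=y$. As $f'$ is bounded on $B$, we have $\|z\|\le1/\nu+O(1/K)$ uniformly in $y$ and in the point of $B$. So $\mathbf B$ holds for large $K$.

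At any solution in $B$ we have $Gx=0$ and $f(x)=0$, and all entries of $v$ are non-zero. Put $t=t(x)$. Then $|x^\circ|^2=2\kappa(\nu t-u')$, so $0<t\le\rho$ and
\[
\frac1{\|x\|_0}\le\frac{|x|^2}{t^2}=\frac1n+\kappa\,\frac{2(\nu t-u')}{t^2}.
\]
By \eqref{eq:W}, the maximum of $2(\nu t-u')/t^2$ over $0<t\le\rho$ tends to $1/W$ as $\nu\to1$ and $u'\to u$. This proves both inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
1. Take $G=0$, $\kappa=1$ and let $n\to\infty$. This gives $\Sv\ge m-1+W$, and $\Sv$ is an integer. The same choice gives $\Sm\ge W$.

2. We use a centered version of the matrices from \cite{DeVore}. Index the coordinates by the $n=p^{r+1}$ polynomials $g$ of degree at most $r$ over the field $\mathbb F_p$. Let $Ge_g$ be the array with entries
\[
(Ge_g)_{s,s'}=\frac1{\sqrt p}\Big(\mathbf 1_{\{g(s)=s'\}}-\frac1p\Big),\qquad s,s'\in\mathbb F_p .
\]
Each row of the array sums to zero, so $k\le p(p-1)\le p^2-1$. For a uniformly random $g$ each value $g(s)$ is uniform, so $Ge=0$.

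If $g$ and $g'$ agree at $j$ points, then $(Ge_g,Ge_{g'})=(j-1)/p$. Here $j=p$ for $g=g'$, and $0\le j\le r$ otherwise. Also $(e_g^\circ,e_{g'}^\circ)=\delta_{gg'}-1/n$. It suffices to check \eqref{eq:kappa} on coordinate vectors, so it holds with $\kappa=(r-1)/p+1/n$. For $W\ge1$ we have
\[
\frac1n+\frac\kappa W\le\frac{r-1}{pW}+\frac2{p^{r+1}},
\]
and \eqref{eq:lower} follows.

3. Take $n=\lfloor\sqrt m\rfloor$ and $Gx=x^\circ$, so that $k=n^2-1$, and let $\kappa\to0$. This gives $\Sm\ge\lfloor\sqrt m\rfloor$. We already have $\Sm\ge W$, so it remains to obtain the term $a=(mW^2)^{1/3}$. We may assume $m\ge2$ and $a\ge1$, since otherwise $a\le\max\{1,W\}$.

We use the Johnson--Lindenstrauss lemma \cite{JL} in its polarized form. It states that for any $M\ge2$ vectors in a Euclidean unit ball there is a linear mapping $G_0$ into $\R^{m-1}$ that changes all their inner products by at most $c_1\sqrt{\ln M/(m-1)}$, where $c_1$ is an absolute constant. (If this bound is at least $1$, take $G_0=0$.)

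The unit sphere of $\R^n$ has a $\frac18$-net with at most $17^n$ points. Apply the lemma to the matrices $(v_1v_2^T)^\circ$ with $v_1,v_2$ in the net, and put $Gx=G_0x^\circ$. On the pair $v_1v_2^T$, $v_3v_4^T$ the difference in \eqref{eq:kappa} is a four-linear form in $v_1,\dots,v_4$. Moving its four arguments to the net changes it by at most $\frac48$ of its norm. Hence its norm is at most twice its maximum absolute value on the net. The unit ball of the nuclear norm is the convex hull of matrices $v_1v_2^T$ with unit $v_1,v_2$. Therefore \eqref{eq:kappa} holds with $\kappa=c_2\sqrt{n/m}$ for an absolute constant $c_2$.

Now take $n=\lceil a\rceil\le2a$. Then $\kappa/W\le\sqrt2\,c_2/a$, so $\Sm\ge a/(1+\sqrt2\,c_2)$.
\end{proof}

\begin{corollary}\label{cor:sharp}
\begin{enumerate}
\item $\Sv=m$ if and only if $W\le1$.
\item If $1<W\le\sqrt m$, then
\[
\frac{W^2}{256}\le\Sv-m\le32\,W^2\ln^2\!\big(2+m/W^2\big).
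\]
\item If $W\le m^\ell$ for an integer $\ell\ge1$, then
\[
\max\Big\{m,\frac{W\sqrt m}{10\,\ell}\Big\}\le\Sv\le2m+\frac52W\sqrt m .
\]
\item If $W/\sqrt m\to\infty$ and $W/m\to0$, then $\Sv=(1+o(1))\,W\sqrt m$.
\item For all $m$ and $W$, $\Sm$ is within absolute constant factors of $\sqrt m+(mW^2)^{1/3}+W$.
\end{enumerate}
\end{corollary}

\begin{proof}
All upper bounds come from Theorems~\ref{thm:main} and \ref{thm:small}. The lower bounds in parts 1 and 5 are stated in Theorem~\ref{thm:lower}.

In part 2, for $W<128$ we have $\Sv-m\ge\lceil W\rceil-1\ge W/2\ge W^2/256$. For $W\ge128$ take $r=2$ and, by Bertrand's postulate, a prime $p\in(W/8,W/4]$. Then $2W/p^2\le1$, and \eqref{eq:lower} gives $\Sv-m\ge p(W/2-p)\ge W^2/32$.

In part 3, the cases $W<1$ and $m<4$ follow from $\Sv\ge\max\{m,W\}$. Otherwise take a prime $p\in(\sqrt m/2,\sqrt m]$ and $r=4\ell$. Then $p^2\ge2p>\sqrt m$, so $p^r\ge W$. Now \eqref{eq:lower} gives $\Sv\ge pW/(4\ell+1)\ge W\sqrt m/(10\ell)$.

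In part 4 necessarily $m\to\infty$. Take $r=2$ and the largest prime $p\le\sqrt m$. By the prime number theorem $p/\sqrt m\to1$, and then $2W/p^2\to0$.
\end{proof}

The same construction shows that the order $mW$ in \eqref{eq:old} is really attained by the iterates of \eqref{eq:newton}. Let $L=\mu=1$ and $\rho\ge2u$. Split the coordinates into $m$ equal groups, each of size greater than $u$. Let $Gx$ be the vector of group sums minus their mean, so $k=m-1$. In \eqref{eq:example} take $f(x)=u-\nu t(x)+\frac12|x^\circ|^2$. Conditions $\mathbf A,\mathbf B,\mathbf C$ hold as before.

Suppose that $0\le x_i\le1$, $Gx=0$, $f(x)\ge1$ and every group has a zero entry. Then $-\partial_if=\nu+t(x)/n-x_i$ is positive, and it is largest exactly at the zero entries. So every least-norm direction is non-positive, is supported on zero entries and meets all $m$ groups. A step along a basic solution therefore adds $m$ new entries from $(0,1]$ and keeps $Gx=0$. By convexity it decreases $f$ by at most $1$. After $\lfloor u\rfloor$ steps the iterate has $m\lfloor W/2\rfloor$ non-zero entries.

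\subsection{Minimal-fuel problems}

Any solution, in particular one of least norm, can be replaced with a sparse or low-rank solution of almost the same norm.

\begin{corollary}\label{cor:fuel}
Let $\mathbf A,\mathbf B$ hold and let $\widehat x\ne0$ be a solution of \eqref{eq:main}. Suppose that $0<\eps\le1$ and $(1+\eps)\|\widehat x\|\le\rho$. Then there is a solution $x^*$ with $\|x^*\|\le(1+\eps)\|\widehat x\|$ that satisfies \eqref{eq:vec} or \eqref{eq:mat} with $W=2L\|\widehat x\|/(\eps\mu)$. In particular, in the vector case
\[
\|x^*\|_0\le2m+\frac{5L\|\widehat x\|}{\eps\mu}\sqrt m .
\]
\end{corollary}

\begin{proof}
Normalize to $L=\mu=1$, decrease $\rho$ to $(1+\eps)\|\widehat x\|$ and put $u=\|\widehat x\|$. Then $R=\rho$, and \eqref{eq:W} gives $W=(1+\eps)^2u/(2\eps)\le2u/\eps$. In the proof of Theorem~\ref{thm:main} the bound $\|P(0)\|\le u$ was used only in Lemma~\ref{lem:min}, to get $F(x^*)\le u$. This now follows from $F(x^*)\le F(\widehat x)=\Phi(\widehat x)\le\|\widehat x\|$.
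\end{proof}

Let $x$ be the vector of impulses applied to a nonlinear system on a time grid, and let $P(x)$ be the error in $m$ terminal conditions, as in \cite{PT1,PT2}. Then $\|x\|$ is the fuel. The corollary bounds the number of impulses that reach the target \emph{exactly} with fuel within a factor $1+\eps$ of the minimum. The bound depends on the grid only through $L$, $\mu$ and the minimal fuel. For systems satisfying $\mathbf A$ and $\mathbf B$, this answers the near-optimal version of Edelbaum's question ``How many impulses?'' \cite{Edelbaum}.

\section{Conclusions and future research}\label{sec:concl}

The conditions that make an under-determined equation solvable also guarantee a simple solution. Nonlinearity turns the Carath\'eodory bound $m$ into $m+W\sqrt m$ and the Barvinok--Pataki bound $\sqrt m$ into $\sqrt m+m^{1/3}W^{2/3}+W$, up to constants. Both bounds follow from one lemma on random walks in the kernel of the derivative.

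Several questions remain open.
\begin{enumerate}
\item For $1<W\le\sqrt m$ we have found the excess $\Sv-m$ only up to the factor $\ln^2(2+m/W^2)$. We do not know whether the excess stays bounded for fixed $W>1$ as $m\to\infty$.
\item If $W$ grows faster than every power of $m$, our bounds on $\Sv$ differ by a factor of order at most $\log W/\log m$. The exact order there appears to be related to the size of nearly orthogonal systems of vectors.
\item Algorithm~1 has not been tested numerically. A faster version, a version without known $L$ and $\mu$, and a matrix version with quadratic final convergence would be useful.
\item For $W\le1$ the solution with $m$ non-zero entries comes from Brouwer's theorem. We do not know whether it can be found in polynomial time.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AK} B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, \emph{J. Comput. System Sci.} 74 (2008), 97--114.

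\bibitem{Bansal} N. Bansal, Constructive algorithms for discrepancy minimization, \emph{Proc. 51st IEEE FOCS} (2010), 3--10.

\bibitem{Barvinok} A. Barvinok, Problems of distance geometry and convex properties of quadratic maps, \emph{Discrete Comput. Geom.} 13 (1995), 189--202.

\bibitem{CP} E. Cand\`es and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, \emph{IEEE Trans. Inform. Theory} 57 (2011), 2342--2359.

\bibitem{CXY} X. Chen, F. Xu and Y. Ye, Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization, \emph{SIAM J. Sci. Comput.} 32 (2010), 2832--2852.

\bibitem{Clarkson} K. Clarkson, Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm, \emph{ACM Trans. Algorithms} 6 (2010), article 63.

\bibitem{DT} J.-C. Deville and Y. Till\'e, Efficient balanced sampling: the cube method, \emph{Biometrika} 91 (2004), 893--912.

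\bibitem{DeVore} R. DeVore, Deterministic constructions of compressed sensing matrices, \emph{J. Complexity} 23 (2007), 918--925.

\bibitem{Edelbaum} T. Edelbaum, How many impulses?, \emph{Astronautics and Aeronautics} 5 (1967), 64--69.

\bibitem{GO} M. Gulliksson and A. Oleynik, Greedy Gauss-Newton algorithm for finding sparse solutions to nonlinear underdetermined systems of equations, arXiv:1610.03095 (2016).

\bibitem{JL} W. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, \emph{Contemp. Math.} 26 (1984), 189--206.

\bibitem{KLL} H. K\"onig, D. Lewis and P.-K. Lin, Finite dimensional projection constants, \emph{Studia Math.} 75 (1983), 341--358.

\bibitem{Kuegler} P. Kuegler, A sparse update method for solving underdetermined systems of nonlinear equations applied to the manipulation of biological signaling pathways, \emph{SIAM J. Appl. Math.} 72 (2012), 982--1001.

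\bibitem{LM} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, \emph{SIAM J. Comput.} 44 (2015), 1573--1582.

\bibitem{Mirsky} L. Mirsky, Symmetric gauge functions and unitarily invariant norms, \emph{Quart. J. Math.} 11 (1960), 50--59.

\bibitem{Neustadt} L. Neustadt, Optimization, a moment problem, and nonlinear programming, \emph{J. SIAM Control} 2 (1964), 33--53.

\bibitem{Ohlsson} H. Ohlsson, A. Yang, R. Dong and S. Sastry, Nonlinear basis pursuit, arXiv:1304.5802 (2013).

\bibitem{Pataki} G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, \emph{Math. Oper. Res.} 23 (1998), 339--358.

\bibitem{PT1} B. Polyak and A. Tremba, New versions of Newton method: step-size choice, convergence domain and under-determined equations, arXiv:1703.07810 (2017).

\bibitem{PT2} B. Polyak and A. Tremba, Sparse solutions of optimal control via Newton method for under-determined systems, arXiv:1908.10150 (2019).

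\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro and T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, \emph{SIAM J. Optim.} 20 (2010), 2807--2832.

\bibitem{YG} N. Yudin and A. Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355 (2026).

\end{thebibliography}

\end{document}
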